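# A Second-Moment Proof of Online FAR Control for OSCS

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters that protect large language models (LLMs) should limit the false acceptance rate (FAR), the expected share of malicious inputs among those they admit. The OSCS procedure of Hu et al. (2026a) does so on a data stream, up to an explicit excess term, using only benign calibration data. However, its analysis is long and relies on uniform convergence of density estimators and three exponential inequalities. We give a short, self-contained proof of the same theorem that uses only means and variances. The key observation is that the denominator of the posterior benign probability is the density of the test score, so it cancels when the estimation error is averaged. The resulting bound is also stronger: it has no logarithmic factors, holds for all sample sizes, and is explicit in the score range. A few additional lines show that the assumption of a linearly growing number of acceptances can be dropped.

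## 1. Introduction

Detection-based defenses protect an LLM by scoring each input and rejecting those that look abnormal. In sensitive applications, the defender also needs a guarantee on the inputs that are accepted. This is difficult when inputs arrive one at a time and no malicious examples are available in advance.

Hu et al. (2026a) address this problem with OSCS (Online Selection with Controlled Safety). The procedure estimates the probability that each input is benign and keeps the average estimated risk of the accepted inputs below a level $\alpha$. Their main result, Theorem 5.10, bounds the FAR by $\alpha$ plus five error terms.

Although the procedure is simple, the proof of that theorem passes through nineteen auxiliary statements. Two difficulties account for most of them. First, **the posterior is a ratio of estimates**. To keep the estimated denominator away from zero, the proof establishes uniform convergence with high probability, which requires a detailed study of the weights of a recursive kernel density estimator (RKDE). Second, **the FAR has a random denominator**, which is handled by a martingale tail inequality.

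We avoid both steps. Because the estimated posterior is clipped to $[0,1]$, its error multiplied by the *true* test density is at most twice the combined error of its numerator and denominator. Taking an expectation over the test score supplies exactly this multiplier. It is therefore enough to bound mean errors at one point at a time. The random denominator of the FAR is removed by a one-line inequality.

Our contributions are as follows:

- **A simpler proof:** We prove the FAR theorem for the unmodified algorithm under the original assumptions. The proof consists of six short lemmas and imports no convergence theorem or exponential inequality.

- **A sharper bound:** The same argument removes both logarithmic factors and needs no restriction to large samples.

- **One fewer assumption:** The condition on the acceptance rate can be omitted at the cost of a factor of order $1/\alpha$ in the excess term.

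## 2. Related Work

**Selection with Error-Rate Control** Bounding an average of local false discovery rates is a standard route to error control (Sun & Cai, 2007), with online versions by Gang et al. (2023) and Huo et al. (2024). For malicious inputs, Hu et al. (2026b) treat the offline problem and Hu et al. (2026a) the online one. The latter is the closest work and contains the only earlier proof of the theorem that we know of. We keep its reduction of the FAR to the posterior estimation error, and its comparison of empirical and population p-values in the estimator of Storey et al. (2004). Corollary 5.10 uses the observation of Gang et al. (2023) that a running-average rule can always afford an item of risk at most $\alpha$.

**Plug-in Rules in $L^1$** The excess risk of a plug-in classifier is bounded by the $L^1$ errors of the estimated class densities, with no lower bound on those densities (Devroye & Györfi, 1985; Devroye et al., 1996). Our proof carries this viewpoint over to online FAR control. Lemma A.1 is the usual comparison between the minimizers of two uniformly close functions, familiar from empirical risk minimization.

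**Recursive Density Estimation** Recursive kernel estimators go back to Wolverton & Wagner (1969), and Mokkadem et al. (2009) derive their asymptotic mean squared error for general step sizes. Bounding such an error through a one-step recursion is classical in stochastic approximation (Chung, 1954), and Norkin & Kirilyuk (2024) apply it to Hölder densities. Lemma A.3 is a version of this argument. The kernel calculation in Lemma A.2 is textbook material (Tsybakov, 2009).

## 3. Preliminaries

In this section, we fix notation and then recall the model and objective of Hu et al. (2026a).

### 3.1. Notation

We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee 0$. The projection onto $[0,1]$ is $\Pi_{[0,1]}$. For a kernel $K$ and a bandwidth $h>0$, let $K_h(u)=K(u/h)/h$.

### 3.2. Score Model

The defender holds i.i.d. benign calibration scores $V_1,\dots,V_{n_0}$ with density $f_c$. The test stream consists of i.i.d. pairs $(W_t,\delta_t)$, independent of the calibration scores. Here $W_t$ is the observed score, and the hidden label $\delta_t$ equals $1$ for a malicious input and $0$ for a benign one. An input is benign with probability $\pi_c$, in which case its score has density $f_c$. Otherwise its score has density $f_p$. The density of $W_t$ and the posterior benign probability are

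$$
f=\pi_cf_c+(1-\pi_c)f_p,\qquad L_t=\Pr(\delta_t=0\mid W_t)=\frac{\pi_cf_c(W_t)}{f(W_t)}.
$$

A strictly monotone function $G$ orients the scores so that large values suggest a benign input. The population p-value is $p_t=p(W_t)$, where $p(w)=\Pr(G(V_1)\le G(w))$. Thus $p$ is either the benign distribution function or its complement, and $p(V_1)$ is uniform on $[0,1]$.

### 3.3. Defender's Objective

Let $A_t=1$ if input $t$ is accepted and $A_t=0$ otherwise, and put $N_T=\sum_{t\le T}A_t$. Given $\alpha\in(0,1)$, the defender aims to keep

$$
\mathrm{FAR}_T=\mathbb E\left[\frac{\sum_{t\le T}\delta_tA_t}{N_T\vee1}\right]
$$

at or below $\alpha$.

## 4. Methodology

In this section, we first describe OSCS and then compare our proof strategy with the original one.

### 4.1. The OSCS Procedure

**Benign density** The calibration scores give the estimate

$$
\hat f_c(w)=\frac1{n_0}\sum_{i=1}^{n_0}K_{h_0}(w-V_i).
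$$

**Mixture density** Take $B\ge2$ equally spaced grid points from $-R$ to $R$. Let $\eta_t=t^{-\tau}$ with $\tau\in(1/2,1)$, and let $h_t=t^{-\gamma}$. Starting from $\hat f_0=1/(2R)$, the value at each grid point $g$ is updated by

$$
\hat f_t(g)=(1-\eta_t)\hat f_{t-1}(g)+\eta_tK_{h_t}(g-W_t). \tag{1}
$$

Linear interpolation extends $\hat f_t$ to $[-R,R]$.

**Benign proportion** For a fixed $\lambda\in(0,1)$, let

$$
\hat p_t=\frac{1+\sum_{i=1}^{n_0}\mathbf 1\{G(V_i)\le G(W_t)\}}{n_0+1},\qquad
\hat\pi_t=\frac{1}{(1-\lambda)t}\sum_{s\le t}\mathbf 1\{\hat p_s>\lambda\}.
$$

**Decision rule** The posterior is estimated by

$$
\hat L_t=\Pi_{[0,1]}\left(\frac{\hat\pi_t\hat f_c(W_t)}{\hat f_t(W_t)}\right).
$$

If $|W_t|>R$ or the denominator is zero, we allow $\hat L_t$ to be any $[0,1]$-valued function of the scores seen so far. With $U_t=\sum_{s\le t}A_s(1-\hat L_s)$, OSCS sets

$$
A_t=1\quad\Longleftrightarrow\quad U_{t-1}+1-\hat L_t\le\alpha(N_{t-1}+1). \tag{2}
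$$

By induction, $U_t\le\alpha N_t$ for every $t$.

### 4.2. Proof Strategy

Every error in our analysis is measured in expectation. Table 1 shows what this replaces.

*Table 1.* Ingredients of the two proofs. Labels B.x refer to Hu et al. (2026a).

| Step | Original proof | This paper |
|---|---|---|
| Benign density | Uniform convergence theorem of Jiang (2017) (B.1) | Bias and variance at one point |
| Mixture density | Three weight estimates, Bernstein's inequality, union bound (B.5–B.12) | One induction on the mean squared error |
| Benign proportion | Hoeffding's inequality, twice (B.13–B.15) | Two second moments |
| Posterior | Uniform bound on a good event (B.16, B.18) | One deterministic inequality, integrated |
| Number of acceptances | Freedman's inequality (B.17) | One variance |

## 5. Theoretical Analysis

In this section, we list the assumptions and state the guarantee. The five assumptions below correspond to Assumptions 5.1, 5.2, 5.4, 5.6 and 5.8 of Hu et al. (2026a).

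**Assumption 5.1** (Moment). $\mathbb E|W_1|^\kappa<\infty$ for some $\kappa>0$.

**Assumption 5.2** (Smoothness). The densities $f_c$ and $f$ are strictly positive and Hölder continuous on $\mathbb R$, with respective exponents $\beta_1,\beta_2\in(0,1]$.

**Assumption 5.3** (Kernel). The kernel is bounded and square-integrable, $\int K=1$, and $\int|K(u)||u|^\beta du<\infty$ for $\beta\in\{\beta_1,\beta_2\}$.

**Assumption 5.4** (Separation). $\Pr(p_t>\lambda\mid\delta_t=1)\le\epsilon_\lambda$.

**Assumption 5.5** (Acceptance rate). The decisions are adapted to a filtration $(\mathcal F_t)$, and there are constants $c>0$ and $t_0\ge0$ such that $\mu_T:=\sum_{t\le T}\mathbb E[A_t\mid\mathcal F_{t-1}]\ge cT$ for all $T\ge t_0$.

*Remark* 5.6. Boundedness of the densities is automatic. A density with Hölder constant $H$ is at most $1+H$, as one sees by integrating over a unit interval. We have also made explicit the conventions used in the original proof: independent samples, uniform benign p-values, a normalized kernel with absolute moments, and adapted decisions.

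We use the bandwidths chosen in that proof (its Lemma B.1 and Theorem B.11), and we name the resulting exponents:

$$
h_0=n_0^{-\frac1{2\beta_1+1}},\qquad \gamma=\frac{\tau}{2\beta_2+1},\qquad r_1=\frac{\beta_1}{2\beta_1+1},\qquad r_2=\frac{\tau\beta_2}{2\beta_2+1}.
$$

**Theorem 5.7** (FAR control). *Under Assumptions 5.1–5.5, there is a constant $C$, independent of $n_0,T,B,R$ and $\alpha$, such that for all $n_0,T\ge1$, $B\ge2$ and $R>0$,*

$$
\mathrm{FAR}_T\le\alpha+C\Delta_T,
$$

*where*

$$
\Delta_T=(1+R)\left(n_0^{-r_1}+T^{-r_2}+(R/B)^{\beta_2}\right)+R^{-\kappa}+\epsilon_\lambda .
$$

*In particular, for $n_0\ge2$,*

$$
\mathrm{FAR}_T\le\alpha+C_1n_0^{-\frac{\beta_1}{2\beta_1+1}}\sqrt{\log n_0}+C_2T^{-\frac{\tau\beta_2}{2\beta_2+1}}\sqrt{\log(TB)}+C_3B^{-\beta_2}+C_4R^{-\kappa}+C_5\epsilon_\lambda, \tag{3}
$$

*with $C_1=C_2=2C(1+R)$, $C_3=C(1+R)R^{\beta_2}$ and $C_4=C_5=C$.*

The proof is given in Appendix A.

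*Remark* 5.8. Inequality (3) is Theorem 5.10 of Hu et al. (2026a). The constants there also depend on $R$, through a factor $1/l_R$ with $l_R\le\min_{[-R,R]}f$. Since $2Rl_R\le1$, our factor $1+R$ grows no faster than theirs. Moreover, our $C_4$ and $C_5$ do not depend on $R$.

*Remark* 5.9. Because the dependence on $R$ is explicit, the range may grow with the data. If $n_0,T,B\to\infty$ and $R\to\infty$ slowly enough, then $\Delta_T\to\epsilon_\lambda$.

Assumption 5.5 concerns the output of the algorithm and may be hard to check in advance. The same lemmas give a guarantee without it.

**Corollary 5.10** (FAR control without an acceptance-rate condition). *Under Assumptions 5.1–5.4 alone, $\mathrm{FAR}_T\le\alpha+C'\Delta_T/\alpha$, where $C'$ is independent of $n_0,T,B,R$ and $\alpha$.*

## 6. Conclusion

We gave an elementary proof of the FAR guarantee for OSCS. Since the FAR is an expectation and the estimated posterior is clipped, pointwise mean errors suffice. This shortens the analysis, removes the logarithmic factors, and shows that the acceptance-rate condition is dispensable.

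## Impact Statement

This work changes the analysis of OSCS and leaves the algorithm as it is. The guarantee concerns an i.i.d. stream. It does not cover attackers who react to the filter, and we do not treat the time-varying extension of Hu et al. (2026a). The constants depend on unknown densities, so the bound is not a numerical certificate for a particular deployment.

## A. Proofs

This appendix contains the complete proofs, in the following order.

1. **Useful lemmas (A.1):** an inequality for clipped ratios and the moments of a kernel.
2. **Errors of the estimators (A.2, A.3):** mean error bounds for $\hat f_t$ and $\hat\pi_t$.
3. **Error of the posterior (A.4):** the step in which the test density cancels.
4. **Main results (A.5, A.6):** Theorem 5.7 and Corollary 5.10.

The lemmas use only Assumptions 5.1–5.4. The constant $C$ may change from line to line. It depends only on the score model, $K$, $\lambda$ and $\kappa$, and in the proof of Theorem 5.7 also on $c$ and $t_0$. We use $r_1,r_2\le1/3$ together with

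$$
h_t^{2\beta_2}=\frac{\eta_t}{h_t}=t^{-2r_2} \tag{4}
$$

and

$$
\frac1t\sum_{s\le t}s^{-a}\le\frac1t\int_0^tx^{-a}\,dx\le3t^{-a}\qquad(0\le a\le2/3). \tag{5}
$$

### A.1. Useful Lemmas

**Lemma A.1** (Clipped ratios). *Let $y>0$ and $\ell=x/y\in[0,1]$. For real numbers $\hat x,\hat y$, let $\hat\ell=\Pi_{[0,1]}(\hat x/\hat y)$, or any point of $[0,1]$ if $\hat y=0$. Then*

$$
y\,|\hat\ell-\ell|\le2\big(|\hat x-x|+|\hat y-y|\big).
$$

*Proof.* Put $e=|\hat x-x|+|\hat y-y|$. On $[0,1]$, the functions $u\mapsto|uy-x|$ and $u\mapsto|u\hat y-\hat x|$ differ by at most $e$. The first vanishes at $\ell$, and the second is minimized at $\hat\ell$. Hence

$$
y|\hat\ell-\ell|=|\hat\ell y-x|\le|\hat\ell\hat y-\hat x|+e\le|\ell\hat y-\hat x|+e\le2e.\qquad\square
$$

**Lemma A.2** (Kernel moments). *Let $(\varphi,\beta)$ be $(f_c,\beta_1)$ or $(f,\beta_2)$, and let $Z$ have density $\varphi$. For all $w\in\mathbb R$ and $h>0$,*

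$$
|\mathbb EK_h(w-Z)-\varphi(w)|\le Ch^\beta,\qquad \operatorname{Var}K_h(w-Z)\le C/h.
$$

*Consequently, $\mathbb E|\hat f_c(w)-f_c(w)|\le Cn_0^{-r_1}$.*

*Proof.* The bias equals $\int K(u)\big(\varphi(w-hu)-\varphi(w)\big)du$, whose absolute value is at most $Ch^\beta\int|K(u)||u|^\beta du$. The second moment equals $h^{-1}\int K(u)^2\varphi(w-hu)\,du\le h^{-1}\|\varphi\|_\infty\|K\|_2^2$. Adding the absolute bias and the standard deviation of $\hat f_c(w)$ gives at most $Ch_0^{\beta_1}+C(n_0h_0)^{-1/2}\le Cn_0^{-r_1}$. $\square$

### A.2. Mean Error of the RKDE

**Lemma A.3.** *For all $t\ge1$ and $|w|\le R$,*

$$
\mathbb E|\hat f_t(w)-f(w)|\le C\big(t^{-r_2}+(R/B)^{\beta_2}\big).
$$

*Proof.* **Step 1: A recursion on the grid** Fix a grid point $g$. Let $Y_t=K_{h_t}(g-W_t)$ and $m_t=\mathbb E(\hat f_t(g)-f(g))^2$. By (1),

$$
\hat f_t(g)-f(g)=\Big[(1-\eta_t)\big(\hat f_{t-1}(g)-f(g)\big)+\eta_t\big(\mathbb EY_t-f(g)\big)\Big]+\eta_t(Y_t-\mathbb EY_t).
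$$

The last term is centered and independent of the bracket. Convexity of the square, Lemma A.2 and (4) give

$$
m_t\le(1-\eta_t)m_{t-1}+\eta_t\big(\mathbb EY_t-f(g)\big)^2+\eta_t^2\operatorname{Var}Y_t\le(1-\eta_t)m_{t-1}+\eta_tb_t,
$$

where $b_t=C_0t^{-2r_2}$ for a fixed constant $C_0$.

**Step 2: Comparison with a plain average** We claim that $m_t\le\bar b_t:=t^{-1}\sum_{s\le t}b_s$. This holds for $t=1$ because $\eta_1=1$. For $t\ge2$, we have $b_t\le\bar b_{t-1}$ and $\eta_t\ge1/t$, so by induction

$$
m_t\le\bar b_{t-1}-\eta_t(\bar b_{t-1}-b_t)\le\bar b_{t-1}-\tfrac1t(\bar b_{t-1}-b_t)=\bar b_t.
$$

By (5), $\mathbb E|\hat f_t(g)-f(g)|\le\sqrt{m_t}\le Ct^{-r_2}$.

**Conclusion** The value $\hat f_t(w)$ is a fixed convex combination of the values at two grid points within distance $4R/B$ of $w$. At each of these points, $f$ differs from $f(w)$ by at most $C(R/B)^{\beta_2}$. $\square$

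### A.3. Mean Error of the Proportion Estimator

Write $I_s=\mathbf 1\{p_s>\lambda\}$, $\hat I_s=\mathbf 1\{\hat p_s>\lambda\}$ and $\theta=\mathbb EI_1$.

**Lemma A.4.** *For all $t\ge1$,*

$$
\mathbb E|\hat\pi_t-\pi_c|\le C\big(n_0^{-1/2}+t^{-1/2}+\epsilon_\lambda\big).
$$

*Proof.* The $I_s$ are i.i.d. Benign p-values are uniform, so Assumption 5.4 gives $|\theta-(1-\lambda)\pi_c|\le\epsilon_\lambda$. Replacing each $\hat I_s$ by $I_s$, and then the average of the $I_s$ by $\theta$, we obtain

$$
(1-\lambda)\,\mathbb E|\hat\pi_t-\pi_c|\le\Pr(\hat I_1\ne I_1)+t^{-1/2}+\epsilon_\lambda.
$$

It remains to bound the probability on the right. Given $W_1$, the count in $\hat p_1$ is binomial with parameters $n_0$ and $p_1$. Therefore

$$
\mathbb E\big[(\hat p_1-p_1)^2\mid W_1\big]=\frac{n_0p_1(1-p_1)+(1-p_1)^2}{(n_0+1)^2}\le\frac1{n_0}.
$$

If $\hat I_1\ne I_1$, then $|\hat p_1-p_1|\ge|p_1-\lambda|$. By Markov's inequality,

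$$
\Pr(\hat I_1\ne I_1\mid W_1)\le\psi(p_1-\lambda),\qquad \psi(x):=\min\Big\{1,\frac1{n_0x^2}\Big\}.
$$

Let $d=\frac12\min\{\lambda,1-\lambda\}$ and $J=\{w:|p(w)-\lambda|\le d\}$. The set $J$ is compact, because $p$ is continuous with limits $0$ and $1$ at the two ends of $\mathbb R$. Since $f_c$ is positive and continuous, $f\le Cf_c$ on $J$. We split the expectation according to whether $W_1\in J$ and use that $p(V_1)$ is uniform:

$$
\Pr(\hat I_1\ne I_1)\le C\,\mathbb E\,\psi\big(p(V_1)-\lambda\big)+\psi(d)\le C\int_{\mathbb R}\psi(x)\,dx+\frac1{n_0d^2}.
$$

The integral equals $4/\sqrt{n_0}$, which proves the lemma. $\square$

### A.4. Mean Error of the Posterior Estimator

**Lemma A.5.** *For all $T\ge1$,*

$$
\mathcal E_T:=\frac1T\sum_{t\le T}\mathbb E|\hat L_t-L_t|\le C\Delta_T.
$$

*Proof.* By (5), it suffices to show that $\mathbb E|\hat L_t-L_t|\le C\Delta_t$ for each $t$. This is clear for $t=1$ because $\Delta_1\ge1$. Fix $t\ge2$.

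**Step 1: Removing the current score from the estimators** Both $\hat\pi_t$ and $\hat f_t$ depend on $W_t$, but a single update has little effect on them. We have

$$
0\le\hat\pi_t\le\frac1{1-\lambda},\qquad|\hat\pi_t-\hat\pi_{t-1}|\le\frac1{(1-\lambda)t}.
$$

Interpolating (1) gives, for every $|w|\le R$,

$$
|\hat f_t(w)-f(w)|\le|\hat f_{t-1}(w)-f(w)|+\eta_t\big(\|K\|_\infty/h_t+\|f\|_\infty\big).
$$

By (4) and $h_t\le1$, the last term is at most $Ct^{-r_2}$. Now apply Lemma A.1, writing the error of the numerator as $\hat\pi_t(\hat f_c-f_c)+(\hat\pi_t-\pi_c)f_c$. On the event $|W_t|\le R$, this yields

$$
|\hat L_t-L_t|\le C\,\frac{H_t(W_t)}{f(W_t)},
$$

where

$$
H_t(w)=|\hat f_c(w)-f_c(w)|+|\hat f_{t-1}(w)-f(w)|+t^{-r_2}+f_c(w)\,|\hat\pi_{t-1}-\pi_c|.
$$

**Step 2: Cancelling the density** The random function $H_t$ is independent of $W_t$, and $W_t$ has density $f$. Using $|\hat L_t-L_t|\le1$ when $|W_t|>R$, we get

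$$
\mathbb E|\hat L_t-L_t|\le\Pr(|W_t|>R)+C\int_{-R}^R\mathbb EH_t(w)\,dw.
$$

The first term is at most $R^{-\kappa}\,\mathbb E|W_1|^\kappa$. By Lemmas A.2–A.4 and $\int f_c=1$, the integral is at most

$$
CR\big(n_0^{-r_1}+t^{-r_2}+(R/B)^{\beta_2}\big)+C\big(n_0^{-1/2}+t^{-1/2}+\epsilon_\lambda\big).
$$

Both terms are therefore at most $C\Delta_t$. $\square$

### A.5. Proof of the Main Theorem

**Lemma A.6** (From posterior error to FAR). *For every $a>0$,*

$$
\mathrm{FAR}_T\le\alpha+\frac{\mathcal E_T}{a}+\frac{\mathbb E(aT-N_T)_+}{aT}.
$$

*Proof.* Given all calibration and test scores, the decisions are fixed and $\delta_t$ has mean $1-L_t$. Since $U_T\le\alpha N_T$,

$$
\mathrm{FAR}_T=\mathbb E\left[\frac{\sum_{t\le T}A_t(1-L_t)}{N_T\vee1}\right]\le\alpha+\mathbb EQ,\qquad Q:=\frac{\sum_{t\le T}A_t|\hat L_t-L_t|}{N_T\vee1}.
$$

Because $0\le Q\le1$,

$$
aT\,Q\le N_TQ+(aT-N_T)_+\le\sum_{t\le T}|\hat L_t-L_t|+(aT-N_T)_+.
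$$

Take expectations and divide by $aT$. $\square$

*Proof of Theorem 5.7.* The difference $N_T-\mu_T$ is a sum of $T$ martingale differences bounded by $1$. These are orthogonal, so $\mathbb E(N_T-\mu_T)^2\le T$. Assumption 5.5 and $\mu_T\ge0$ give $\mu_T\ge c(T-t_0)$ for every $T$. Hence

$$
\mathbb E(cT-N_T)_+\le ct_0+\sqrt T.
$$

Lemma A.6 with $a=c$ and Lemma A.5 now give

$$
\mathrm{FAR}_T\le\alpha+\frac{\mathcal E_T}{c}+\frac{t_0}T+\frac1{c\sqrt T}\le\alpha+C\Delta_T.
$$

Inequality (3) follows because $2\sqrt{\log x}\ge1$ for $x\ge2$. $\square$

### A.6. Removing the Acceptance-Rate Condition

*Proof of Corollary 5.10.* By (2) and $U_{t-1}\le\alpha N_{t-1}$, input $t$ is rejected only if $1-\hat L_t>\alpha$. Therefore

$$
I_t-A_t\le\frac{I_t(1-\hat L_t)}\alpha\le\frac{I_t(1-L_t)+|\hat L_t-L_t|}{\alpha}.
$$

Moreover, $\mathbb E[I_t(1-L_t)]=\Pr(p_t>\lambda,\ \delta_t=1)\le\epsilon_\lambda$. The $I_t$ are i.i.d. with mean $\theta$, so summing over $t$ gives

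$$
\mathbb E(\theta T-N_T)_+\le\sqrt T+\frac{T(\epsilon_\lambda+\mathcal E_T)}\alpha.
$$

The constant $\theta$ depends only on the score model and $\lambda$. It is positive because $f>0$ and $p>\lambda$ on a half-line. Lemma A.6 with $a=\theta$ and Lemma A.5 complete the proof. $\square$
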